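# Generative Learning can be PSPACE-Complete where Discriminative Learning is Easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative learner fits a scoring function to each class on its own and predicts the class with the higher score. Long and Servedio showed, assuming one-way functions, that this can be computationally harder than learning from both classes together. We show that the cost can be as large as all of PSPACE.

We construct a concept class that is properly PAC learnable in polynomial time, and generatively learnable from polynomially many examples under every distribution. Yet it has an efficient generative algorithm, with scoring functions of any form, if and only if BPP = PSPACE. Conversely, if BPP = PSPACE, then every explicit class that can be generatively learned with a margin from polynomially many examples can be generatively learned in polynomial time.

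## 1 Introduction

There are two standard ways to turn labeled data into a classifier. A *generative* algorithm models each class from that class's examples alone, and assigns a new item to the class whose model rates it more highly. A *discriminative* algorithm looks at all the examples together and searches for a rule that separates them.

Goldberg [4, 5] cast the first approach as a restriction of the PAC model, and asked whether it shrinks the collection of efficiently learnable concept classes. Long and Servedio [10] gave a computational separation in a related setting, where a learning problem is a chosen family of joint distributions. They split the key of a pseudorandom function between the two classes, so their proof assumes one-way functions.

This leaves open how much computation the restriction can cost when data is not the obstacle. Discriminative learning has a well-known ceiling. Any concept consistent with the sample generalizes [2], so an NP oracle makes every explicit class easy. Pseudorandom functions do not withstand such an oracle either. One might therefore expect that fitting a useful model to each class is at worst a problem of optimization or counting.

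Our main result is that it can be PSPACE-complete. This holds for a concept class in the distribution-free model, and the class is easy for discriminative algorithms. Polynomially many examples suffice for a generative algorithm, so the gap is purely computational. The hardness places no restriction on the form of the scoring functions. The assumption it needs, BPP ≠ PSPACE, is also necessary for this class, and more generally for every class that can be generatively learned with a margin.

In outline, the proof is as follows. At each test point, a generative algorithm puts all possible one-class samples in a linear order. Its comparisons are therefore transitive: getting many easy problems right commits it to an answer on a problem that it was never asked to solve. We attach a distribution to each state of an interactive proof, and force the scores to rise along the honest prover's path. Comparing the scores at the two ends then decides the statement being proved, although sampling the ends requires no knowledge of the path. Soundness of the proof system shows that the forced comparisons do not contradict one another, and this gives the polynomial sample bound.

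**Related work.** The closest work is [10], from which we take the model and the idea of making one scoring function serve for two different sources. The journal version, by Long, Servedio and Simon [11], gives an unconditional separation. There the obstacle is a lack of information rather than of time, and the problem is again a family of joint distributions. Goldberg [4, 5] gave generative algorithms for several classes, and our use of affine spans follows his treatment of parities. Ng and Jordan [12] compared the convergence rates of particular generative and discriminative methods.

Representation-independent hardness in ordinary PAC learning is usually derived from cryptographic or average-case assumptions, as in [9]. Applebaum, Barak and Xiao [1] identified barriers to deriving it even from NP-hardness. Our reduction starts from a worst-case problem, and it uses the linear order on scores, which an ordinary PAC learner does not supply. Our general converse follows the method by which Ito [8] placed no-signaling two-prover games in PSPACE.

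Section 2 states the results and Section 3 gives the construction. Sections 4, 5 and 6 prove the three parts of the main theorem, and Section 7 proves the general converse.

## 2 Definitions and main result

The domain is $X=\{0,1\}^N$, where $N$ is polynomial in a parameter $n$. A concept class $C$ consists, for each $n$, of functions from $X$ to $\{-1,1\}$. It is *explicit* if its concepts have descriptions of polynomial length that can be recognized and evaluated in polynomial time. A *source* for $C$ is the distribution of $(x,c(x))$, where $c\in C$ and $x$ has an arbitrary distribution.

### 2.1 Discriminative learning

A PAC algorithm [16] receives $m$ independent examples from an unknown source. With probability $1-\delta$ it must output a hypothesis of error at most $\epsilon$. It is *efficient* if its sample size, its running time and the time to evaluate its hypothesis are $\mathrm{poly}(n,1/\epsilon,1/\delta)$. It is *proper* if the hypothesis belongs to $C$.

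We mostly use the *expected error*: the probability of a mistake over the sample, the algorithm's coins and a fresh example, for the worst source. An $(\epsilon,\delta)$ guarantee gives expected error at most $\epsilon+\delta$. Expected error $\epsilon\delta$ gives an $(\epsilon,\delta)$ guarantee, by Markov's inequality.

### 2.2 Generative learning

We use the model of [10]. For a label $\sigma$, the *$\sigma$-view* of a sample $(x_1,y_1),\dots,(x_m,y_m)$ shows $x_i$ in each position with $y_i=\sigma$, and the symbol $\diamond$ in every other position. A generative algorithm is run once on each view, producing scoring functions $h_+,h_-:X\to\mathbf R$. Its hypothesis is correct on $(x,y)$ if $y(h_+(x)-h_-(x))>0$, so ties count as mistakes. Efficiency is defined as above, with scores given as rational numbers.

**Definition 1.** *A class is* generatively learnable with a margin *if there are a polynomial $K(n)$ and a generative algorithm, with no bound on its running time, such that the following holds for every $\eta>0$. The algorithm uses $\mathrm{poly}(n,1/\eta)$ examples, its scores lie in $[0,K(n)]$, and on every source*
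$$\Pr[\,y(h_+(x)-h_-(x))<1\,]\le\eta .$$

For example, suppose that an algorithm estimates $\Pr[x\mid y]\Pr[y]$ by numbers in $[2^{-\mathrm{poly}(n)},1]$, and that with probability $1-\eta$ the resulting posterior gives the correct label weight at least $2/3$. Then the shifted base-2 logarithms of its estimates have a margin.

### 2.3 Main result

Let TQBF denote the PSPACE-complete language of true quantified Boolean formulas.

**Theorem 1.** *There is an explicit concept class $C$ with the following properties.*

(a) *$C$ has an efficient proper PAC algorithm.*

(b) *Any efficient generative algorithm for $C$, used as a black box, yields a randomized polynomial-time algorithm for TQBF. This holds even if the two views are given to different algorithms that share random bits.*

(c) *$C$ is generatively learnable with a margin. The algorithm runs in polynomial time with a PSPACE oracle, and its scoring functions can be evaluated in polynomial time without the oracle.*

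*In particular, $C$ has an efficient generative algorithm if and only if* BPP = PSPACE.

Among classes learnable with a margin, no other choice would allow a weaker assumption.

**Theorem 2.** BPP = PSPACE *if and only if every explicit class that is generatively learnable with a margin has an efficient generative algorithm.*

We do not know whether Theorem 2 remains true if the margin condition is relaxed to polynomial sample complexity alone.

### 2.4 Optimization and boosting do not close the gap

The reduction in Theorem 1(b) is black-box. So if $C$ has an efficient generative algorithm with an oracle $O$, then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^O$. Thus an NP oracle does not suffice unless PSPACE equals the polynomial hierarchy. Nor does any fixed nesting of exact maximization and counting, such as maximum likelihood with latent variables and normalizing constants, unless PSPACE equals the counting hierarchy.

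The hardness appears at inverse polynomial error, and for our class this is unavoidable. It follows that generative learning has no efficient analogue of boosting unless BPP = PSPACE, even when there is enough data.

**Theorem 3.** *The class $C$ has a polynomial-time generative algorithm with expected error at most $1/n^2$. If it has one with expected error at most $1/(200n^3)$, then* BPP = PSPACE.

## 3 The construction and the main idea

Fix $n\ge2$ and put
$$w=2n,\qquad \ell=w^2,\qquad k=2n^2,\qquad d=n+1,\qquad H=2k+1 .$$
Let $\mathbb F=GF(2^\ell)$, with elements written as $\ell$-bit strings so that addition is XOR. Such fields can be constructed deterministically in polynomial time [15]. We read each $\phi\in\{0,1\}^n$ as a closed prenex formula, treating malformed strings as the constant false.

We use the interactive proof for TQBF in the following form.

**Lemma 1 (Shamir [13], Shen [14]).** *For each $\phi$ there are functions $f_i:\mathbb F^i\to\mathbb F$ for $0\le i\le k$, and $g_i:\mathbb F^{i+1}\to\mathbb F$ for $1\le i\le k$, such that:*

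1. *$f_0\in\{0,1\}$ is the truth value of $\phi$;*
2. *for each $r_{<i}\in\mathbb F^{i-1}$, the function $f_i(r_{<i},\cdot)$ is a polynomial of degree at most $d$;*
3. *$f_{i-1}(r_{<i})=g_i\big(r_{<i},f_i(r_{<i},0),f_i(r_{<i},1)\big)$;*
4. *given $\phi$, the $g_i$ and $f_k$ are computable in polynomial time, and all the $f_i$ in polynomial space.*

To match this with [14], write the truth value as $O_1\cdots O_k\Phi$, where $\Phi$ arithmetizes the quantifier-free part. Each $O_i$ is a quantifier operator, a linearization operator, or an identity used as padding. Then $f_i$ is $O_{i+1}\cdots O_k\Phi$, with each free variable set to the latest challenge assigned to it.

### 3.1 The construction

**Nodes.** For each $b\in\{0,1\}$ there is a *track* of nodes, representing attempts to prove that $f_0=b$. It consists of a start node $s_b$, together with nodes $\mathrm{ask}(b,i,p)$ and $\mathrm{hold}(b,i,p)$ for each round $1\le i\le k$ and each polynomial $p$ over $\mathbb F$ of degree at most $d$.

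Name the nodes by distinct strings of a common length $\ell'=O(d\ell)$, with $\ell'\ge \ell$, and regard the names as elements of $\mathbb L=GF(2^{\ell'})$. Padding with zeros embeds $\mathbb F$ additively in $\mathbb L$.

**Points and graphs.** The domain is
$$X=\{0,1\}^n\times\mathbb F^k\times\mathbb L^4 ,$$
a vector space over $GF(2)$ of dimension $N=O(n^4)$. Each point $x=(\phi,r,z)$ determines a directed graph $G_x$ on the nodes. Its edges record the checks made by the verifier for $\phi$:

- (E1) $s_b\to\mathrm{ask}(b,1,q)$, if $g_1(q(0),q(1))=b$;
- (E2) $\mathrm{ask}(b,i,p)\to\mathrm{hold}(b,i,p)$, always;
- (E3) $\mathrm{hold}(b,i,p)\to\mathrm{ask}(b,i+1,q)$, if $g_{i+1}(r_{\le i},q(0),q(1))=p(r_i)$;
- (E4) $\mathrm{hold}(b,k,p)\to s_{1-b}$, if $p(r_k)=f_k(r)$.

The *level* $\lambda$ of $s_b$, $\mathrm{ask}(b,i,p)$ and $\mathrm{hold}(b,i,p)$ is $bH$, $bH+2i-1$ and $bH+2i$ respectively. Every edge raises the level by one modulo $2H$. In particular, two nodes are never joined in both directions.

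**Subspaces.** For each node $\nu$, define an injective $GF(2)$-linear map $\iota_\nu:\mathbb F\to X$ by
$$\iota_\nu(u)=\big(0^n,\ u\,e_\nu,\ (u,u\nu,u\nu^2,u\nu^3)\big).$$
Here $e_\nu\in\mathbb F^k$ is the $i$th unit vector if $\nu$ is an ask node of round $i$, and is zero otherwise. Let $B_\nu$ be the image of $\iota_\nu$. For $0\le j\le\ell$, let $B_{\nu,j}$ be the image of the strings that begin with $j$ zeros.

**Proposition 1.** (a) *For any four distinct nodes, the sum of their spaces $B_\nu$ is direct.*

(b) *An edge $\nu\to\mu$ of $G_x$ is an edge of $G_{x'}$ for every $x'\in x+B_\nu+B_\mu$.*

*Proof.* Part (a) holds because a $4\times4$ Vandermonde matrix with distinct nodes is invertible. For (b), passing from $x$ to $x'$ preserves $\phi$, and can change $r_i$ only if an endpoint is an ask node of round $i$. In that case the condition for the edge does not involve $r_i$. ■

**Definition 2.** *A* flat *is a set of one of three kinds:*

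- *a single* point*;*
- *a* segment *$x+B_{\nu,j}$, where $j<\ell$;*
- *a* strip *$x+B_{\nu,j}+B_\mu$, where $j<\ell$ and $\nu\to\mu$ is an edge of $G_x$.*

*The* head *of a segment or strip is the pair $(\nu,j)$. The class $C$ consists of the two constant functions, the $\pm1$-valued indicators of flats, and the negations of these indicators.*

By Proposition 1(b), any member of a flat can serve as its base point $x$. The class is explicit, since edges can be checked in polynomial time and membership in a flat is a matter of linear algebra.

### 3.2 The idea

**Discriminative learning is easy.** A nonempty intersection of flats is a flat. So it suffices to find the smallest flat containing one of the two classes.

**Generative learning is hard.** Consider an edge $\nu\to\mu$ and a test point $x$. We deform the uniform distribution on $x+B_\nu$ into one that looks uniform on $x+B_\mu$, in $w$ steps. Each step shrinks the distribution around $x$ by a factor $2^w$ in the direction of $\nu$, and spreads it by a factor $2$ in the direction of $\mu$.

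Because of the shrinking, a flat separates the new distribution from nearly all of the old one. Because the spreading is mild, $x$ is still a reasonably typical point of the new distribution. So a correct learner must give $x$ a higher score after each step. Along the honest proof of the true claim $f_0=b$, this forces the score at $s_b$ below the score at $s_{1-b}$.

**Few examples suffice.** The track of the false claim may also contain paths, and these threaten to force the opposite inequality. But each such path passes through an ask node whose challenge is one of $d$ lucky values. Moving in the direction of an ask node changes its challenge. So only $d$ points of each segment in that direction cause trouble, and a learner can memorize them.

## 4 Discriminative Algorithms need only Polynomial Time

Write a flat through $x$ as $U=x+\sum_\nu U_\nu$. Each $U_\nu$ is one of the nested spaces $B_{\nu,0}\supset\dots\supset B_{\nu,\ell}=\{0\}$, and at most two of them are nonzero.

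**Lemma 2.** *If flats $U$ and $W$ contain $x$, then*
$$U\cap W=x+\sum_\nu (U_\nu\cap W_\nu),$$
*and this set is a flat. If it is a strip, then $U$ and $W$ are strips over the same edge, and one contains the other.*

*Proof.* At most four nodes are involved, so the formula follows from Proposition 1(a). If at most one summand is nonzero, the intersection is a point or a segment. Otherwise $U$ and $W$ are strips over the same two nodes. The levels determine the direction of the edge, so the strips can differ only in $j$. ■

The formula also shows that the spaces $U_\nu$, and hence the kind and the head of a flat, depend only on the set $U$. If a nonempty set $S$ lies in some flat, let $\mathrm{hull}(S)$ be the smallest one.

**Lemma 3.** *In polynomial time one can decide whether $\mathrm{hull}(S)$ exists, and find it if so.*

*Proof.* Fix $x\in S$. For each $x'\in S$, we try to write $x'-x$ as $\iota_\nu(u)+\iota_\mu(v)$ with $\nu\ne\mu$. The nonzero terms of such an expression are unique, by Proposition 1(a). They can be found by the usual Reed–Solomon syndrome decoding, as follows.

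The last four coordinates of $x'-x$ must be $a_i=u\nu^i+v\mu^i$ for $0\le i\le3$. Hence $a_0a_2+a_1^2=uv(\nu+\mu)^2$. If this is zero, there is at most one nonzero term, and its node is $a_1/a_0$. Otherwise solve the nonsingular system $a_{i+2}=\alpha a_{i+1}+\beta a_i$, $i=0,1$. Then $\nu$ and $\mu$ are the roots of $\zeta^2+\alpha\zeta=\beta$, an equation that is linear over $GF(2)$. In either case, solve for the coefficients and verify the result.

If some difference has no such expression, there is no hull. Otherwise, for each node $\nu$ that occurs, take the smallest $B_{\nu,j}$ containing all of its terms. If no node occurs, the hull is $\{x\}$. If one occurs, the hull is $x+B_{\nu,j}$. If two occur and they form an edge $\nu\to\mu$ of $G_x$, the hull is $x+B_{\nu,j}+B_\mu$. In all other cases no flat contains $S$. ■

*Proof of Theorem 1(a).* We use the closure algorithm (see [7]). If only one label occurs in the sample, output a constant. Otherwise one of the two classes is a flat, and the hull of its examples excludes all examples of the other class. Trying both labels therefore finds a consistent member of $C$. Since $\log|C|=O(N)$, a sample of size $O((N+\log(1/\delta))/\epsilon)$ suffices [2]. ■

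## 5 Generative Algorithms must Decide TQBF

The next theorem implies Theorem 1(b) and the second half of Theorem 3.

**Theorem 4.** *Let $A_+,A_-$ be a pair of algorithms, possibly sharing coins, that generatively learns $C$ with expected error $\eta\le1/(200n^3)$ from $m\le2^{n/2}$ examples. Then any $\phi\in\{0,1\}^n$ can be decided with error probability $1/5+o(1)$. The procedure runs $A_+$ twice, evaluates each resulting function once, and uses $\mathrm{poly}(n,m)$ further time.*

Let $\omega$ consist of uniformly random labels $y_1,\dots,y_m$ and the coins of both algorithms. A single $\omega$, independent of everything else, is used throughout this section.

For a list $S$ of $m$ points, define $\mathrm{score}_\sigma(S,x)$ as follows. Form the view that shows the $i$th point of $S$ if $y_i=\sigma$, and $\diamond$ otherwise. Run $A_\sigma$ on this view, and evaluate its output at $x$.

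### 5.1 Scores rise along an edge

**Lemma 4.** *Let $\nu\to\mu$ be an edge of $G_{x_0}$, and let $x$ be uniform on $\Gamma=x_0+B_\nu+B_\mu$. Given $x$, let $S$ and $S'$ be independent lists of $m$ independent uniform points from $x+B_\nu$ and $x+B_\mu$ respectively. Then*
$$\Pr[\mathrm{score}_+(S,x)\ge \mathrm{score}_+(S',x)]\le 4w\eta+(wm+m^2)2^{-w}.$$

*Proof.* Identify $\Gamma$ with $\mathbb F^2$ by $(u,v)\mapsto x_0+\iota_\nu(u)+\iota_\mu(v)$. Write $x=(u,v_1)$, and draw further independent uniform elements $v_2,\dots,v_{2^w}$ of $\mathbb F$. For $0\le t\le w$, let

- $I_t$ be the set of strings that agree with $u$ in their first $tw$ bits;
- $Z_t$ be the unordered multiset $\{v_1,\dots,v_{2^t}\}$;
- $D_t$ be the product of the uniform distributions on $I_t$ and $Z_t$.

Given these, draw independent lists $R_t\sim D_t^m$. Put $\sigma_t=(-1)^t$ and $\theta_t=\mathrm{score}_{\sigma_t}(R_t,x)$. We claim that for each $t<w$,
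$$\Pr[\theta_t\ge\theta_{t+1}]\le4\eta+m2^{-w}.\tag{1}$$

The set $U=I_{t+1}\times\mathbb F$ equals $x+B_{\nu,(t+1)w}+B_\mu$. It is a strip if $t+1<w$ and a segment if $t+1=w$. We have $D_{t+1}(U)=1$ and $D_t(U)=2^{-w}$. Let $D'_t$ be $D_t$ conditioned on the complement of $U$. Drawing $R_t$ from $(D'_t)^m$ instead changes the probability in (1) by at most $m2^{-w}$, and we make this replacement.

Let $P$ be the distribution that with probability $1/2$ emits a point from $D_{t+1}$ labeled $\sigma_{t+1}$, and otherwise emits a point from $D'_t$ labeled $\sigma_t$. The flat $U$ separates the two labels, so $P$ is a source for $C$.

Condition on $I_{t+1}$, $Z_t$ and $Z_{t+1}$, which determine $P$. The two views behind $\theta_t$ and $\theta_{t+1}$ are now distributed exactly as the two views of one sample from $P$, and they are independent of $x$. The coordinate $u$ is uniform on $I_{t+1}$. Independently, $v_1$ is uniform on the multiset $Z_t$, because $v_1,\dots,v_{2^t}$ are exchangeable under the conditioning. Since $Z_t$ is half of $Z_{t+1}$, every point $x'$ satisfies
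$$\Pr[x=x'\mid I_{t+1},Z_t,Z_{t+1}]\le2D_{t+1}(x')=4P(x',\sigma_{t+1}).$$
The event $\theta_t\ge\theta_{t+1}$ says that the hypothesis errs on $(x,\sigma_{t+1})$. Its conditional probability is therefore at most $4\eta$. This proves (1).

Summing (1) over $t$ gives $\Pr[\theta_0\ge\theta_w]\le4w\eta+wm2^{-w}$. As $w$ is even, both $\theta_0$ and $\theta_w$ are computed by $A_+$.

It remains to compare $(R_0,R_w)$ with $(S,S')$. The distribution $D_0$ is uniform on $x+B_\nu$. The list $R_w$ consists of points $(u,v_i)$ for $m$ independent uniform indices $i\le2^w$. These indices are distinct and different from $1$, except with probability at most $\binom{m+1}{2}2^{-w}\le m^22^{-w}$. Conditioned on that event, $(x,R_0,R_w,\omega)$ has the distribution of $(x,S,S',\omega)$. ■

### 5.2 Proof of Theorem 4

On input $\phi$, the reduction does the following.

- Choose $\omega$, and choose $x=(\phi,r,z)$ with $r$ and $z$ uniform.
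- For $b=0,1$, draw a list $T_b$ of $m$ independent uniform points from $x+B_{s_b}$.
- Output a $b$ for which $\mathrm{score}_+(T_b,x)$ is smallest.

For the analysis, let $b=f_0$ and $p_i=f_i(r_{<i},\cdot)$. By Lemma 1, the nodes
$$\nu_0=s_b,\qquad \nu_{2i-1}=\mathrm{ask}(b,i,p_i),\qquad \nu_{2i}=\mathrm{hold}(b,i,p_i),\qquad \nu_H=s_{1-b}$$
form a path in $G_x$. Given $x$, let $S_0,\dots,S_H$ be independent lists of $m$ uniform points, with $S_a$ drawn from $x+B_{\nu_a}$. We may take $S_0=T_b$ and $S_H=T_{1-b}$. The other lists occur only in the analysis.

Fix $a<H$ and put $\Gamma(x)=x+B_{\nu_a}+B_{\nu_{a+1}}$. Moving $x$ within $\Gamma(x)$ can change a challenge $r_i$ only if one of these two nodes is the ask node of round $i$. In that case both nodes are determined by $\phi$ and $r_{<i}$. Hence the pair $(\nu_a,\nu_{a+1})$ is constant on $\Gamma(x)$.

It follows that the sets $\Gamma(x)$ partition the points with first coordinate $\phi$. Conditioned on its part, $x$ is uniform on that part and the edge is fixed. So Lemma 4 applies to $S_a$ and $S_{a+1}$.

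By a union bound, the scores increase strictly along the whole path except with probability
$$4Hw\eta+H(wm+m^2)2^{-w}\le \tfrac15+o(1).$$
Here we used $Hw\le10n^3$, $w=2n$ and $m\le2^{n/2}$. When the scores do increase, the reduction outputs $f_0$. (Theorem 4) ■

## 6 Generative Algorithms can Succeed in Polynomial Space

The next theorem is a quantitative form of Theorem 1(c).

**Theorem 5.** *For every $\eta\in(0,1)$, the class $C$ has a generative algorithm with expected error at most $\eta$ that uses $O(N^2/\eta^4)$ examples. Its scores are integers between $0$ and $K=6H\ell+2$. It runs in polynomial time with a PSPACE oracle, and its scoring functions can be evaluated in polynomial time without the oracle.*

### 6.1 Ranking the flats

Fix $x=(\phi,r,z)$ and let $b=f_0$. Call a node on track $1-b$ *doomed* if it is $s_{1-b}$, or if its round $i$ and polynomial $p$ satisfy $p(r_i)\ne f_i(r_{\le i})$. Let $\tau(\nu)=\lambda(\nu)\bmod H$, and define
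$$\pi_x(\nu)=\begin{cases}\tau(\nu)&\text{if $\nu$ is on track $1-b$ and is not doomed,}\\ H+\tau(\nu)&\text{if $\nu$ is on track $b$,}\\ 2H+\tau(\nu)&\text{if $\nu$ is doomed.}\end{cases}$$
Thus $0\le\pi_x(\nu)<3H$. The usual soundness argument takes the following form.

**Lemma 5.** *If $\nu\to\mu$ is an edge of $G_x$, then $\pi_{x'}(\nu)<\pi_{x'}(\mu)$ for all but at most $d$ points $x'\in x+B_\mu$.*

*Proof.* By Proposition 1(b), the edge belongs to each of the graphs $G_{x'}$.

Every edge out of a node on track $b$ raises the potential by one. This includes the last edge, which goes from $2H-1$ to $2H$. On track $1-b$, the endpoints of an (E2) edge are both doomed or both not, so the potential rises. An (E4) edge on that track starts at a node that is not doomed, and goes from $H-1$ to $H$.

There remain the (E1) and (E3) edges into a node $\mu=\mathrm{ask}(1-b,i,q)$. The inequality can fail only if $\nu$ is doomed and $\mu$ is not. On $x+B_\mu$ the values $\phi$ and $r_{<i}$ are fixed, and they determine whether $\nu$ is doomed. If it is, then the edge condition and part 3 of Lemma 1 imply $q\ne f_i(r_{<i},\cdot)$. So $\mu$ is doomed unless $r_i$ is one of the at most $d$ roots of the difference. Each value of $r_i$ occurs exactly once on $x+B_\mu$. ■

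For a flat $W$ containing $x$, define
$$\mathrm{rank}_x(W)=\begin{cases}2(\ell\,\pi_x(\nu)+j)+2&\text{if $W$ is a strip with head $(\nu,j)$,}\\ 2(\ell\,\pi_x(\nu)+j)+3&\text{if $W$ is a segment with head $(\nu,j)$,}\\ K&\text{if $W$ is a point.}\end{cases}$$
Segments and strips have ranks between $2$ and $K-1$. They are ordered first by $\pi_x(\nu)$, then by $j$, and then by kind.

For flats $V\subsetneq W$, call $x\in V$ *exceptional for $(V,W)$* if $\mathrm{rank}_x(V)\le\mathrm{rank}_x(W)$.

**Lemma 6.** *Each pair of flats $V\subsetneq W$ has at most $d$ exceptional points.*

*Proof.* There are none if $V$ is a point. Otherwise let $(\nu,j)$ be the head of $W$. Suppose first that $V$ has head $(\nu,j')$. By Lemma 2, either $j'>j$, or else $j'=j$ with $V$ a segment and $W$ a strip. Again there are no exceptional points.

The only other possibility is that $W$ is a strip over an edge $\nu\to\mu$, and $V$ is a segment inside a coset of $B_\mu$. An exceptional point then has $\pi_x(\mu)\le\pi_x(\nu)$, and Lemma 5 applies. ■

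### 6.2 The algorithm

Let $\mathrm{aff}$ denote affine span over $GF(2)$, with $\mathrm{aff}(\emptyset)=\emptyset$. Put
$$m_1=\lceil4(N+1)/\eta\rceil,\qquad m_2=\lceil4(m_1^2+2d)/\eta\rceil,\qquad m=\lceil8m_2/\eta\rceil .$$

If its view shows fewer than $m_2$ examples, the algorithm outputs the constant $0$. Otherwise let $S$ be the first $m_2$ examples shown, and $S'$ the first $m_1$. The algorithm *stores* the following flats:

- each point of $S$;
- each segment that is the hull of two points of $S'$;
- $\mathrm{hull}(S)$, if it exists.

It gives score $0$ to every point outside $\mathrm{aff}(S)$. To a point $x\in\mathrm{aff}(S)$ it gives the largest value of $\mathrm{rank}_x(W)$ over stored flats $W\ni x$, or $1$ if there is no such flat.

The stored flats are found by Lemma 3. On each of them $\phi$ is constant. If the head node belongs to round $i$, then $r_{<i}$ is constant as well. For each stored flat, the algorithm obtains $f_0$ from the oracle and, when relevant, the coefficients of $f_i(r_{<i},\cdot)$. After that, all scores can be computed in polynomial time.

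### 6.3 Proof of Theorem 5

We use two standard leave-one-out bounds (compare [6]).

**Lemma 7.** *Let $x_1,\dots,x_q,x$ be independent and identically distributed in $X$, and let $Q=\{x_1,\dots,x_q\}$.*

(a) *For any fixed $V\subseteq X$, we have $\Pr[x\in V\setminus\mathrm{aff}(Q\cap V)]\le(N+1)/(q+1)$.*

(b) *If a set $E$ of at most $e$ points is a symmetric function of all $q+1$ draws, then $\Pr[x\in E\setminus Q]\le e/(q+1)$.*

*Proof.* By exchangeability, it suffices to count the draws for which the event holds when that draw is placed last. In (a) these draws are affinely independent. In (b) they are distinct members of $E$. ■

Let $(x,y)$ be the test example. Call the run on label $y$ the *owner*, and the other run the *rival*. We must show that the owner gives $x$ the higher score.

Among the $m+1$ labels, including $y$, at most $2m_2$ positions carry a label that occurs at most $m_2$ times. So the owner sees fewer than $m_2$ examples with probability at most $2m_2/(m+1)\le\eta/4$.

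Condition on labels for which this does not happen, and on the rival's examples. The owner's list $S$ and the point $x$ are then independent draws from one distribution. By Lemma 7(a) with $V=X$, except with probability $\eta/4$,
$$x\in\mathrm{aff}(S).\tag{2}$$
Under (2) the owner's score is at least $1$. This settles the case in which the rival sees too few examples, which includes constant targets. It also settles the case in which the rival's class is the target flat, since the rival's affine span then lies in that flat and misses $x$.

So suppose that the owner's class is a flat $U$, and that the rival has stored its flats. Each of them contains a point outside $U$. At most one is a strip, namely the hull of all the rival's $m_2$ examples. If there is such a strip and it meets $U$ in a segment, call the strip $W_0$ and the segment $V_0$.

Let $E$ consist of the following points:

- every point $x'$ such that $W\cap U=\{x'\}$ for some flat $W$ stored by the rival;
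- the exceptional points for $(\mathrm{hull}(S\cup\{x\}),U)$, if these two flats differ;
- the exceptional points for $(V_0,W_0)$, if these flats are defined.

The rival's stored points lie outside $U$, and it stores at most $\binom{m_1}{2}+1\le m_1^2$ other flats. So $|E|\le m_1^2+2d$, by Lemma 6. The set $E$ is symmetric in the $m_2+1$ draws. By Lemma 7, each of the following fails with probability at most $\eta/4$:
$$x\in E\ \Longrightarrow\ x\in S,\tag{3}$$
$$x\in V_0\ \Longrightarrow\ x\in\mathrm{aff}(S'\cap V_0).\tag{4}$$
We regard (4) as true if $V_0$ is undefined. The failure probabilities sum to at most $\eta$, so it remains to show that the owner wins under (2), (3) and (4).

If $x\in S$, the owner's score is $K$. The rival has not seen $x$, so its score is smaller.

Assume then that $x\notin S$, so that $x\notin E$ by (3). By (2), $\mathrm{hull}(S)$ contains $x$ and equals $\mathrm{hull}(S\cup\{x\})$. This flat is stored by the owner and lies in $U$. Since $x\notin E$, the owner's score is at least $\mathrm{rank}_x(U)\ge2$.

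It now suffices to beat the rank of each flat $W\ni x$ stored by the rival. The flat $V=W\cap U$ is a proper subset of $W$. It is not a point, because $x\notin E$. Let $(\nu,j)$ be the head of $W$. There are three cases.

1. *$V$ and $W$ are both segments.* By Lemma 2, $U_\nu=B_{\nu,j'}$ for some $j'$ with $j<j'<\ell$. This is a nonzero proper subspace of $B_\nu$, so the head of $U$ is $(\nu,j')$. Hence $\mathrm{rank}_x(U)>\mathrm{rank}_x(W)$.

2. *$V$ and $W$ are both strips.* By Lemma 2, $U=V$, and its head is $(\nu,j')$ with $j'>j$. Again $\mathrm{rank}_x(U)>\mathrm{rank}_x(W)$.

3. *$V$ is a segment and $W$ is a strip.* Then $(V,W)=(V_0,W_0)$. By (4), the flat $V'=\mathrm{hull}(S'\cap V_0)$ contains $x$. As $x\notin S$, it is not a point, so it is a segment inside $V_0$. It is the hull of two points of $S'$: fix any point of $S'\cap V_0$, and choose another whose difference from it has the coefficient with the fewest leading zeros. So the owner has stored $V'$. Since $x\notin E$,
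$$\mathrm{rank}_x(V')\ge\mathrm{rank}_x(V_0)>\mathrm{rank}_x(W_0).$$

In every case the owner's score is higher. The scores are integers, so it is higher by at least $1$. (Theorem 5) ■

If BPP = PSPACE, the oracle calls can be simulated in polynomial time with exponentially small error probability. This completes the proof of Theorem 1.

### 6.4 Proof of Theorem 3

The second statement follows from Theorem 4. For the first, run the algorithm of Section 6.2 with $\eta=1/(2n^2)$, replacing $\pi_x(\nu)$ by $(\lambda(\nu)+\rho)\bmod 2H$. Here $\rho$ is a shift common to both runs. No oracle is needed.

The two runs obtain $\rho$ from the positions of the $\diamond$ symbols. Both know the string in $\{0,1\}^{m-1}$ that records which of $y_2,\dots,y_m$ equal $y_1$. Let $\rho$ be its lexicographic index among the strings of the same Hamming weight. This index is computable in polynomial time.

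Condition on $y_1$, on the test example, and on the ordered list of examples of each class. The string is then uniform among those of its weight. If both runs see at least $m_2$ examples, there are at least $m-1\ge2H$ such strings. Each residue of $\rho$ modulo $2H$ then has probability at most $1/H$.

Apart from its range, the potential enters Section 6.3 only through Lemma 6. That lemma is applied there only when both runs see enough examples, and only with larger flat $U$ or $W_0$. Both of these flats are fixed by the conditioning.

With the new potential, a pair $(V,W)$ has no exceptional points unless $W$ is a strip whose head node $\nu$ satisfies $\lambda(\nu)+\rho\equiv-1\pmod{2H}$. This happens for $U$ or $W_0$ with probability at most $2/H$. Otherwise the argument of Section 6.3 applies with $E$ reduced to its first part, which does not depend on $\rho$. The expected error is therefore at most $\eta+2/H\le1/n^2$. (Theorem 3) ■

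## 7 With a Margin, Polynomial Space always Suffices

One direction of Theorem 2 follows from Theorem 1. For the other, we express the search for a generative algorithm as a linear program of exponential size with nonnegative coefficients. As in [8], we solve it using the following result.

**Lemma 8 (Young [17]; see [8, Theorem 4]).** *There is a deterministic parallel algorithm with the following behavior. It is given $\gamma>0$ and a feasible system $M_1\mathbf z\le\mathbf b_1$, $M_2\mathbf z\ge\mathbf b_2$, $\mathbf z\ge0$, all of whose coefficients are nonnegative. It finds $\mathbf z\ge0$ with $M_1\mathbf z\le(1+\gamma)\mathbf b_1$ and $M_2\mathbf z\ge\mathbf b_2$. On a system of size $s$, it takes parallel time $\mathrm{poly}(\log s,1/\gamma)$ and work $\mathrm{poly}(s,1/\gamma)$.*

By the simulation of parallel time in space [3], any bit of the output can be computed in space $\mathrm{poly}(\log s,1/\gamma)$, given access to the coefficients.

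*Proof of Theorem 2.* Take an explicit class that is generatively learnable with a margin. Let $K\ge1$ be an integer bound on the scores, as in Definition 1. Let $1/\eta$ be an integer, and let $m=\mathrm{poly}(n,1/\eta)$ be the corresponding sample size.

A *query* is a pair consisting of a view of length $m$ and a point of $X$. Consider a sequence $e$ of $m+1$ labeled examples, read as a sample followed by a test example $(x,y)$. It determines two queries: $v(e)$ is the $y$-view together with $x$, and $u(e)$ is the other view together with $x$.

For a list $R$ of $2m^2$ examples consistent with some concept, let $P_R$ be its empirical distribution, which is a source. Consider the following system in nonnegative variables $F_v$, $\bar F_v$ and $\xi_e$:
$$\begin{aligned}
F_v+\bar F_v&\le K&&\text{for every query }v,\\
\textstyle\sum_e P_R^{m+1}(e)\,\xi_e&\le(K+1)\eta&&\text{for every consistent list }R,\\
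F_{v(e)}+\bar F_{u(e)}+\xi_e&\ge K+1&&\text{for every }e.
\end{aligned}$$

*The system is feasible.* Let $F_v$ be the expected score that the margin algorithm gives on query $v$. Put $\bar F_v=K-F_v$ and $\xi_e=\max(0,\,1-F_{v(e)}+F_{u(e)})$. The first and third families of constraints hold by definition. By convexity, $\xi_e$ is at most $K+1$ times the probability that the algorithm has margin less than $1$ on $e$. This gives the second family.

*An approximate solution is a learner.* Apply Lemma 8 with $\gamma=1/(2K)$. The solution found satisfies $F_v+\bar F_v\le K+\frac12$, and hence
$$F_{v(e)}-F_{u(e)}\ge\tfrac12-\xi_e .$$
Define a new generative algorithm whose score on query $v$ is $F_v$, rounded down to a multiple of $1/4$. If it errs on $e$, then $\xi_e\ge1/4$. By Markov's inequality, its expected error on each $P_R$ is at most $4(1+\gamma)(K+1)\eta\le6(K+1)\eta$.

For an arbitrary source $P$, draw $R\sim P^{2m^2}$ and then $e\sim P_R^{m+1}$. With probability at least $1/2$, the $m+1$ chosen positions of $R$ are distinct. Conditioned on this, $e\sim P^{m+1}$. So the expected error on $P$ is at most $12(K+1)\eta$. Since $K$ does not depend on $\eta$, we can make this at most $\epsilon\delta/2$ with $1/\eta$ polynomial in $n$, $1/\epsilon$ and $1/\delta$.

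*The scores are computable in polynomial space.* The system has size $2^{\mathrm{poly}(n,1/\eta)}$. Its coefficients are computable in polynomial space, because consistency with an explicit class is in NP. So each rounded $F_v$ is computable in polynomial space. The computation is deterministic, so both runs use the same solution.

Finally, suppose that BPP = PSPACE. Then the score on a query can be computed in randomized polynomial time with error probability at most $2^{-N}\delta/4$. Each run outputs this procedure, with its view and one random choice of coins fixed. By a union bound, with probability at least $1-\delta/2$ both outputs compute the intended scores on all of $X$. The intended scores have error at most $\epsilon$ with probability at least $1-\delta/2$. This is an efficient generative algorithm. (Theorem 2) ■
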